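# Protecting Relationships in $h$-uniform Hypergraphs: Sharp Privacy Thresholds, Turán Densities, and a Conditional Computational Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperedge differential privacy hides one group interaction, but not the relationship between two people who share many. This paper studies $k$-set privacy, which hides all hyperedges containing any given $k$ nodes. We consider exact recovery in the balanced two-community $h$-uniform stochastic block model, with fixed $2\le k<h$ and known parameters. With unlimited computation, we find the sharp threshold for pure privacy in two regimes. At logarithmic degree it is explicit and does not depend on $k$. When the signal-to-noise ratio per node grows faster than $n^{k-1}\log n$, it is determined by a hypergraph Turán density. For $k=2$ and a signal-to-noise ratio of at least $n\,\mathrm{polylog}\,n$, we also study polynomial-time mechanisms with inverse-polynomial $\delta$. If $h=3$, they reach the threshold up to a constant factor. If $h\ge4$ and sparse learning parity with noise is hard, they need a polynomially larger budget in explicit ranges of density and contrast. In those ranges we determine their optimal budget up to a constant factor.

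## 1 Introduction

Community detection is often applied to records of group activity, such as joint transactions or group messages. A curator wants to publish the communities without exposing who is connected to whom. For graphs, edge differential privacy (DP) gives this protection. Zahedi Moghaddam and Nosratinia [1] extended it to $h$-uniform hypergraphs by protecting a single hyperedge, and stated sufficient conditions for exact recovery under several mechanisms.

An edge of a graph is both a single record and the whole relationship between two nodes. In a hypergraph these are different things. If two accounts appear together in $m$ transactions, hyperedge DP with budget $\epsilon$ protects their relationship only with budget $m\epsilon$.

We therefore study *$k$-set DP*, which protects all hyperedges containing a given set of $k$ nodes. The case $k=h$ is the notion of [1], and $k=1$ is node privacy. The case $k=2$, which we call *pair DP*, protects relationships. The range $2\le k<h$ has no counterpart in graphs.

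### 1.1 Contribution

Let $p>q$ be the in-cluster and cross-cluster hyperedge probabilities. Define the degree parameter $d=p\binom{n-1}{h-1}$ and the contrast $\gamma=1-q/p$. Then $\gamma^2d$ measures the signal-to-noise ratio per node.

1. **Logarithmic degree.** In the regime of [1], we find the sharp budget for exact recovery for every $2\le k<h$ (Theorem 1). The obstruction is a trade of hyperedges between two nodes. The budget $\log(p/q)$, which Bayesian sampling in [1] spends on a single hyperedge, suffices to protect entire relationships down to the non-private threshold. No smaller budget does so.

2. **Turán densities.** When $\gamma^2d\gg n^{k-1}\log n$, the sharp budget no longer depends on $p$ or $q$. It is given by the Turán density $\tau(h-1,k-1)$ defined in Section 3.1.2 (Theorem 2). Evaluating this privacy threshold is equivalent to Turán's density problem for complete hypergraphs.

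3. **Computation.** We give a polynomial-time pair-DP mechanism (Theorem 3), and a lower bound for all polynomial-time mechanisms under the sparse learning parity with noise (LPN) assumption (Theorem 4). For each $h\ge4$ they match on an open set of parameter exponents, where both exceed the threshold by a power of $n$. Without privacy, these instances are solved by counting the hyperedges through each pair.

**Table 1.** Smallest budget for exact recovery. The sharp thresholds are attained with $\delta=0$. The last two rows use $\delta=n^{-3}$.

| Scenario | Regime | Budget |
|---|---|---|
| $2\le k<h$, any running time | logarithmic degree, above the non-private threshold | $\epsilon^*$ in (4), sharp |
| $2\le k<h$, any running time | $\gamma^2d\gg n^{k-1}\log n$ | $\log n\big/\big(2\tau(h-1,k-1)\binom{n/2}{k-1}\big)$, sharp |
| $k=2$, $h=3$, polynomial time | $\gamma^2d\ge2n\log^4n$ | $\Theta(\log n/n)$ |
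| $k=2$, $h\ge4$, polynomial time, under sparse LPN | region (7), with $2\le t\le h-2$ | $\Theta(\gamma^{-1/t}\log n/n)$ |

### 1.2 Related Works

#### 1.2.1 Exact recovery thresholds

The non-private threshold is given in [2] for graphs and in [3] for the hypergraph model used here. In both cases it is determined by the problem of labeling one node when all other labels are known.

#### 1.2.2 Community detection under differential privacy

Edge-private exact recovery was studied in [4]. Chen et al. [5] gave efficient algorithms and lower bounds. Chen, Sridharan and Steurer [6] obtained weak and almost exact recovery in polynomial time under pure edge DP. Under node privacy, Klopp and Zadik [7] and Marchis et al. [8] identified a budget of order $\log n$, which [8] attains in polynomial time with high probability.

For hypergraphs, [1] and the work of Mandal and Nandy on the $\beta$-model [9] protect single hyperedges. We know of no earlier recovery result for $2\le k<h$.

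#### 1.2.3 Computational limits and techniques

Node-private estimation of the density of a random graph has no computational gap beyond logarithmic factors [10], [11]. Our lower bound uses the corresponding problem for the hyperedges at one node, which form a hypergraph of order at least three when $h\ge4$. Georgiev and Hopkins [12] derived computational gaps from the robustness that privacy implies, and we follow that principle.

Our converses are packing arguments [13]. Scoring outputs by distance follows [14], [15]. The efficient mechanism combines propose-test-release [16], sum-of-squares scores [17] and spectral refutation [18]. Its min-max over deletions is related to the monotonization of [19].

## 2 Problem Settings

### 2.1 $h$-HSBM and Exact Recovery

Fix $h\ge3$ and put $r=h-1$. The number of nodes $n$ is even and tends to infinity. A *bisection* is a vector $\sigma\in\{\pm1\}^n$ with zero sum, identified with $-\sigma$. Under the $h$-uniform stochastic block model ($h$-HSBM) $\Pr_\sigma$, each $h$-set belongs to the hypergraph $H$ independently. Its probability is $p$ if it is monochromatic under $\sigma$, and $q<p$ otherwise.

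**Definition 1.** A mechanism $\mathcal M$ achieves *exact recovery* if $\min_\sigma\Pr_\sigma(\mathcal M(H)=\sigma)\to1$. Mechanisms may know $p$ and $q$, and may output a failure symbol $\perp$.

When comparing two bisections, we choose signs so that the set $S$ on which they differ has size $s\le n/2$. A *tail* of a node $v$ is an $r$-set $Q$ with $\{v\}\cup Q\in H$.

A *swap* $\sigma'$ of $\sigma$ exchanges the labels of two nodes $v,v'$ with $\sigma_v=1$ and $\sigma_{v'}=-1$. Let $U_+$ and $U_-$ be the remaining nodes of the two communities. The laws $\Pr_\sigma$ and $\Pr_{\sigma'}$ differ only on the four *blocks*
$$\{\{u\}\cup Q:\ Q\subseteq U,\ |Q|=r\},\qquad u\in\{v,v'\},\quad U\in\{U_+,U_-\}.$$
On these blocks $p$ and $q$ are interchanged.

### 2.2 $(\epsilon,\delta)$ $k$-set Differential Privacy

**Definition 2.** Two hypergraphs are *$k$-neighbors* if some $k$-set is contained in every hyperedge on which they differ. A mechanism is *$(\epsilon,\delta)$ $k$-set DP* if, for all $k$-neighbors $H,H'$ and all events $E$,
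$$\Pr(\mathcal M(H)\in E)\le e^\epsilon\Pr(\mathcal M(H')\in E)+\delta.$$
It is *pure* if $\delta=0$.

This is required on all hypergraphs, and it implies hyperedge DP with the same parameters.

A family of $k$-sets *covers* an $h$-set if the $h$-set contains one of its members. Let $D_k(H,H')$ be the least size of a family covering $H\triangle H'$. If $D_k(H,H')\le D$, iterating Definition 2 gives
$$\Pr(\mathcal M(H)\in E)\ge e^{-\epsilon D}\Pr(\mathcal M(H')\in E)-D\delta.\tag{1}$$

In lower bounds we assume that $\mathcal M$ commutes with relabeling of the nodes. A random relabeling ensures this, and preserves privacy, exact recovery and polynomial running time. The $n^2/4$ swaps of $\sigma$ are then equally likely outputs, so each satisfies
$$\Pr_\sigma(\mathcal M(H)=\sigma')\le4/n^2.\tag{2}$$

## 3 Community Detection under $k$-set Privacy

### 3.1 Sampling-based Mechanism

For each bisection $\sigma$, let $T_\sigma$ be a set of typical hypergraphs, with $\min_\sigma\Pr_\sigma(T_\sigma)\to1$. Put
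$$\Delta_\sigma(H)=\min_{H'\in T_\sigma}D_k(H,H'),$$
and let $\sigma_0(H)$ minimize $\Delta_\sigma(H)$. Define
$$\alpha=\max_H\sum_{\sigma\ne\sigma_0(H)}e^{-\epsilon\Delta_\sigma(H)},\qquad\beta=\sqrt{2\alpha}.\tag{3}$$

> **Mechanism 1.**
> 1. For each bisection $\sigma$, compute $\phi_\sigma=\big(1+\beta e^{\epsilon\Delta_\sigma(H)}\big)^{-1}$.
> 2. Output $\sigma$ with probability $(1-\beta)\phi_\sigma$, and output $\perp$ with the remaining probability.

**Lemma 1.** *If $\alpha\to0$, then for large $n$ Mechanism 1 is well defined and pure $\epsilon$ $k$-set DP, and it achieves exact recovery.*

*Proof.* Between neighbors, $\phi_\sigma$ and $1-\phi_\sigma$ change by factors of at most $e^\epsilon$. It remains to treat the output $\perp$. Fix $H$ and $\sigma_0=\sigma_0(H)$, and let $R=(1-\beta)\sum_{\sigma\ne\sigma_0}\phi_\sigma$. Then $R\le\alpha/\beta=\beta/2$, and
$$\Pr(\perp)=(1-\beta)(1-\phi_{\sigma_0})+(\beta-R)\ge0.$$
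At a neighbor, keeping the same $\sigma_0$, the last term is at most $\beta-e^{-\epsilon}R$. This is at most $e^\epsilon(\beta-R)$ because $(1+e^{-\epsilon})R\le\beta$. Privacy follows. On $T_\sigma$, the output is $\sigma$ with probability $(1-\beta)/(1+\beta)\to1$. ∎

The maximum in (3) is over all hypergraphs, including those built to be close to many typical sets at once. Bounding it is the main step in the next two theorems. Mechanism 1 is not claimed to be efficient.

#### 3.1.1 Logarithmic degree

Let $p=a\log n/\binom{n-1}{h-1}$ and $q=b\log n/\binom{n-1}{h-1}$, with constants $a>b>0$. Put $A=a/2^{h-1}$ and $B=b/2^{h-1}$. Non-private exact recovery is possible if $(\sqrt A-\sqrt B)^2>1$, and impossible if $(\sqrt A-\sqrt B)^2<1$ [3].

For $\mathbf x=(x,y)$ and $\mathbf x'=(x',y')$ in $[0,\infty)^2$, define
$$I(\mathbf x)=x\log\frac xA-x+A+y\log\frac yB-y+B,\qquad \mathrm{cost}(\mathbf x,\mathbf x')=\max\{x-y',\,x'-y\}.$$
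The minimum of $I$ on the diagonal is $(\sqrt A-\sqrt B)^2$. Above the non-private threshold, the compact convex set $\{I\le1\}$ therefore lies in $\{x>y\}$, and the cost is positive on it. Define
$$\epsilon^*=\max_{I(\mathbf x)\le1,\ I(\mathbf x')\le1}\ \frac{1-I(\mathbf x)}{\mathrm{cost}(\mathbf x,\mathbf x')}.\tag{4}$$

**Theorem 1.** *Let $2\le k<h$ and $(\sqrt a-\sqrt b)^2>2^{h-1}$, and fix $\epsilon>0$.*

- *If $\epsilon>\epsilon^*$, a pure $\epsilon$ $k$-set DP mechanism achieves exact recovery.*
- *If $\epsilon<\epsilon^*$, no $(\epsilon,n^{-3})$ $k$-set DP mechanism does.*

*Proof.* See Appendix A.

**Remark 1.** To change community, a node must lose tails on one side and gain tails on the other. Two nodes moving in opposite directions can trade their tails. Since $k<h$, moving a tail from one node to the other is a single change. This is why the cost is a maximum and not a sum.

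**Remark 2.** Let $c=\sqrt{AB}$. The tangent plane of $I$ at $(c,c)$ gives $1-I(\mathbf x)<\frac12(x-y)\log(a/b)$. The cost in (4) is at least $(x-y)/2$, so $\epsilon^*<\log(a/b)$.

Now fix $a/b$ and let $(\sqrt A-\sqrt B)^2$ decrease to $1$. Take $\mathbf x'\to(c,c)$ and $\mathbf x=(c+u,c-u)$, and then let $u\downarrow0$. This shows that $\epsilon^*\to\log(a/b)$. Hence $\log(a/b)$ is the smallest budget at which $k$-set privacy leaves the recovery threshold unchanged.

#### 3.1.2 Large signal-to-noise ratio

Let $T(N,r,j)$ be the least size of a family of $j$-subsets of $[N]$ such that every $r$-subset contains a member. The *Turán density*, in covering form, is
$$\tau(r,j)=\lim_{N\to\infty}T(N,r,j)\Big/\binom Nj.$$
The limit exists and is positive [20].

**Theorem 2.** *Let $2\le k<h$ and $\gamma^2d/(n^{k-1}\log n)\to\infty$. Fix $\kappa\in(0,1)$ and put*
$$L=2\,\tau(h-1,k-1)\binom{n/2}{k-1}.$$

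- *If $\epsilon\ge(1+\kappa)\log n/L$, a pure $\epsilon$ $k$-set DP mechanism achieves exact recovery.*
- *If $\epsilon\le(1-\kappa)\log n/L$, no $(\epsilon,n^{-k-1})$ $k$-set DP mechanism does.*

*Proof.* See Appendix B.

**Example 1.** For $k=2$ we have $\tau=1$, so the threshold is $\log n/n$ for every $h$. For $k=3$, Turán's theorem gives $\tau=1/(h-2)$, so the threshold is asymptotic to $4(h-2)\log n/n^2$. For $k=4$ and $h=5$, the threshold is asymptotic to $54\log n/n^3$ if and only if $\tau(4,3)=4/9$, the value in Turán's tetrahedron conjecture.

### 3.2 Stability-based Mechanism

From now on $k=2$. We build an efficiently computable certificate that an estimate survives changes to many pairs. It has two parts, and depends on an integer $K$ chosen below.

**A test for each node.** Introduce Boolean variables $z_1,\dots,z_n$, where $z_u=1$ means that node $u$ is deleted. Put $|z|=\sum_uz_u$ and $\bar z_Q=\prod_{u\in Q}(1-z_u)$.

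A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2h$, taken modulo $z_u^2=z_u$, such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}f^2\ge0$ whenever $\deg f\le h$. It respects every Boolean inequality in at most $h$ variables. Let $\mathcal P_s$ be the set of pseudo-expectations with $\tilde{\mathbb E}|z|^i\le s^i$ for $1\le i\le h$.

For a labeling $\chi\in\{\pm1\}^n$, let $\chi(Q)$ be its common value on $Q$ if it is constant there, and $0$ otherwise. For a node $v$ and $r$-sets $Q\not\ni v$, put
$$\mathsf a_Q=\Big(\mathbf 1[\{v\}\cup Q\in H]-\frac{p+q}2\Big)\chi(Q).$$
Two players delete nodes, one to lower the total vote and one to raise it:
$$g_s(\mathsf a)=\min_{\tilde{\mathbb E}\in\mathcal P_s}\ \max_{\tilde{\mathbb E}'\in\mathcal P_{K-s}}\ \sum_Q\mathsf a_Q\,\tilde{\mathbb E}[\bar z_Q]\,\tilde{\mathbb E}'[\bar z_Q],\qquad \Phi_v(H,\chi)=\sum_{s=0}^K\operatorname{clip}g_s(\mathsf a).$$
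Here clip is projection onto $[-1,1]$.

**A test for pair counts.** Let $m=p\binom{n-2}{h-2}$. The expected number of hyperedges through a pair takes two values, according to whether the labels agree. Let $\bar c$ be their midpoint and $4g$ their difference, so that $g=\Theta(\gamma m)$.

Consider numbers $f_P\ge0$ on pairs and $w_e\in[0,1]$ on hyperedges of $H$, and write $c_w(P)=\sum_{e\supset P}w_e$. Call $(f,w)$ *feasible* if $w_e\ge1-\sum_{P\subset e}f_P$ for all $e\in H$, and $c_w(P)\le2m$ for all $P$. With $\sigma_P=\prod_{u\in P}\sigma_u$, define the linear program
$$\Gamma(H,\sigma)=\min_{(f,w)\text{ feasible}}\ \sum_Pf_P+\frac1{h^2m}\sum_P\big(g-\sigma_P(c_w(P)-\bar c)\big)_+.$$

The certificate is
$$\mu(H,\sigma)=\Big(\min\Big\{\tfrac K2-\Gamma(H,\sigma),\ \min_v\sigma_v\Phi_v(H,\sigma)-\tfrac K2\Big\}\Big)_+.$$

> **Mechanism 2.** Each value of $\Phi_v$ is computed deterministically to within $1/2$.
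> 1. Find a feasible $(f',w')$ minimizing $\sum_Pf'_P$.
> 2. For each node $o$, set $\chi^o_o=1$ and $\chi^o_u=\operatorname{sign}(c_{w'}(\{o,u\})-\bar c)$ for $u\ne o$. Form the candidate $(\operatorname{sign}\Phi_v(H,\chi^o))_v$.
> 3. Let $\hat\sigma$ be the bisection given by a majority of the candidates, or a fixed bisection if there is none.
> 4. Output $\hat\sigma$ if $\mu(H,\hat\sigma)+\mathrm{Lap}(3/\epsilon)>3+3\log(1/\delta)/\epsilon$. Otherwise output $\perp$.

**Theorem 3.** *Fix $2\le t\le h-1$. Put $\rho=\gamma^{1/t}$ if $t\le h-2$, and $\rho=1$ if $t=h-1$. Suppose that $\gamma n\to\infty$ and*
$$\gamma^2d\ge\big(n+\rho^tn^{t/2}\big)\log^4n.\tag{5}$$
*There are constants $c,C>0$, depending only on $h$, with the following property. For $K=\lfloor c\rho n\rfloor$, $0<\delta\le1/n$ and large $n$, Mechanism 2 is $(\epsilon,\delta)$ pair DP and runs in polynomial time on every input. It achieves exact recovery if*
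$$\epsilon\ge\frac{C\log(1/\delta)}{\rho n}.$$

*Proof.* See Appendix C.

**Remark 3.** For $h=3$, take $t=2$ and $\delta=n^{-3}$. Condition (5) reads $\gamma^2d\ge2n\log^4n$, and it implies $\gamma n\to\infty$ because $d\le n^2$. The budget is then within a constant factor of the threshold in Theorem 2.

### 3.3 Limits of Polynomial-time Mechanisms

Let $\ell$ be prime and let $\mathbf s$ be uniform in $\mathbb F_\ell^N$. A *$j$-sparse LPN sample* is a pair $(\mathbf u,\langle\mathbf u,\mathbf s\rangle)$, where $\mathbf u$ is uniform among vectors with exactly $j$ nonzero entries. With probability $1/2$, its second entry is replaced by a uniform field element. In a *null sample* the second entry is always uniform.

**Assumption 1 (sparse LPN).** For all $j\ge3$ and $\zeta>0$ there is $c_0>0$ such that the following holds for every sequence of primes $\ell\le N$. Polynomial-size circuits distinguish $N^{j/2-\zeta}$ LPN samples with a common secret from null samples with advantage $O(N^{-c_0})$.

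Assumptions of this kind are used in cryptography; see [21] for $\mathbb F_2$ and [22], [23] for larger fields.

**Theorem 4.** *Fix $2\le t\le h-2$ and $\zeta>0$. Suppose that $1/n\le\gamma\to0$ and*
$$d\,\gamma^{-1/t}\le n^{(t+1)/2-\zeta}.\tag{6}$$
*Under Assumption 1, every polynomial-time $(\epsilon,n^{-2})$ pair-DP mechanism achieving exact recovery has*
$$\epsilon=\Omega\Big(\frac{\log n}{\gamma^{1/t}\,n}\Big).$$
*If the advantage in Assumption 1 is only assumed to be $o(1)$, we still have $\epsilon\gamma^{1/t}n\to\infty$.*

*Proof.* See Appendix D.

**Corollary 1.** *Let $2\le t\le h-2$, $d=n^\nu$, $\gamma=n^{-\theta}$ and $\delta=n^{-3}$, where $\theta>0$ and*
$$\max\{1+2\theta,\ t/2+\theta\}<\nu<(t+1)/2-\theta/t.\tag{7}$$
*The smallest budget for pair-private exact recovery is $(1+o(1))\log n/n$. Under Assumption 1, the smallest budget in polynomial time is $\Theta(n^{\theta/t}\log n/n)$.*

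*Proof.* Condition (7) implies $\theta<1/2$, (5), (6) and the hypothesis of Theorem 2. Apply Theorems 2–4. ∎

**Example 2.** For any $h\ge4$, take $t=2$, $d=n^{7/5}$ and $\gamma=n^{-0.18}$. Under Assumption 1, requiring polynomial time multiplies the optimal budget by $\Theta(n^{0.09})$.

## 4 Conclusion

We determined the sharp budget for exact recovery under $k$-set privacy, for $2\le k<h$, at logarithmic degree and at large signal-to-noise ratio. Under sparse LPN, protecting pairs also has a polynomial computational cost once hyperedges have four nodes, and we found that cost up to a constant in region (7).

Three questions are not settled here: the sharp constant between the regimes of Theorems 1 and 2, the optimal polynomial-time budget between the regions (7), and whether Theorem 3 has an analogue with $\delta=0$.

## Appendix A: Proof of Theorem 1

Let $X_v$ count the tails of $v$ inside its own community, and $Y_v$ those inside the other community. Call $\mathbf x_v=(X_v,Y_v)/\log n$ the *profile* of $v$. The two counts are independent binomials with means $(A+o(1))\log n$ and $(B+o(1))\log n$. By Stirling's formula,
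$$\Pr(\mathbf x_v=\mathbf x)=n^{-I(\mathbf x)+o(1)}\tag{8}$$
uniformly over bounded attainable $\mathbf x$. The same holds if tails must avoid a fixed set of $o(n)$ nodes. With high probability, all degrees are $O(\log n)$.

### A.1 Converse

Let $\epsilon<\epsilon^*$. Take a maximizer in (4) and move $\mathbf x'$ slightly toward $(A,B)$. We obtain
$$I(\mathbf x')<1,\qquad I(\mathbf x)+\epsilon\,\mathrm{cost}(\mathbf x,\mathbf x')<1.\tag{9}$$
We may assume $x'\ge y$. Otherwise, replace both $x'$ and $y$ by a point of $[x',y]$ nearest to $[B,A]$. This increases neither value of $I$ and leaves the cost unchanged. Likewise we may assume $x\ge y'$. Let $X,Y,X',Y'$ be the four coordinates multiplied by $\log n$ and rounded down.

Let $\sigma'$ be the swap of $v$ and $v'$, and consider only tails inside $U_+$ or $U_-$. Let $\mathcal A$ be the event that $v$ and $v'$ share no tail, and that each has $X$ tails on its own side under $\sigma$ and $Y$ on the other side. Define $\mathcal A'$ in the same way from $\sigma',X',Y'$. Given the counts, a shared tail has probability $o(1)$. So (8) gives
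$$\Pr_\sigma(\mathcal A)=n^{-2I(\mathbf x)+o(1)},\qquad\Pr_{\sigma'}(\mathcal A')=n^{-2I(\mathbf x')+o(1)}.$$

*Recovery given $\mathcal A'$.* Work under $\Pr_{\sigma'}$. As in [2], fix a set $W$ with $\lfloor n/\log^2n\rfloor$ nodes from each community. Counts of tails avoiding $W$ are independent across the nodes of $W$. With high probability, $n^{1-I(\mathbf x')-o(1)}$ nodes of $W$ in each community have counts $(X',Y')$.

Independently of these counts, each node of $W$ shares a hyperedge with another node of $W$ with probability $O(1/\log n)$. By Markov's inequality, with high probability at least half of the nodes just found in each community do not.

Two remaining nodes from opposite communities satisfy their version of $\mathcal A'$ unless they share a tail. Each node shares a tail with only $O(\log^2n)$ others. So, with high probability, at least $n^{2-2I(\mathbf x')-o(1)}$ pairs satisfy their version of $\mathcal A'$, and also $\mathcal M(H)=\sigma'$. By symmetry among the pairs,
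$$\Pr_{\sigma'}(\mathcal M(H)=\sigma'\mid\mathcal A')\ge n^{-o(1)}.$$

*Coupling.* Let $D_0=\max\{X-Y',X'-Y\}$. We couple $H\sim\Pr_\sigma(\cdot\mid\mathcal A)$ with $H'\sim\Pr_{\sigma'}(\cdot\mid\mathcal A')$, making them equal outside the four blocks. Draw a uniform sequence of distinct $r$-subsets of $U_+$.

- Give the first $Y'$ to $v$ and the next $Y$ to $v'$, in both hypergraphs.
- Among the next $D_0$, give the first $X-Y'$ to $v$ in $H$, and the first $X'-Y$ to $v'$ in $H'$.

Do the same independently in $U_-$, with $v$ and $v'$ interchanged. Both marginals are correct. Since $k\le r$, one $k$-subset from each of the last $D_0$ tails on each side suffices to cover $H\triangle H'$. Thus $D_k(H,H')\le2D_0$.

By (9), $e^{-2\epsilon D_0}\ge n^{-2}$ for large $n$, so the term involving $\delta=n^{-3}$ in (1) is negligible. Therefore
$$\Pr_\sigma(\mathcal M(H)=\sigma')\ge n^{-2I(\mathbf x)-2\epsilon\,\mathrm{cost}(\mathbf x,\mathbf x')-o(1)}.$$
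By (9), this contradicts (2). ∎

### A.2 Achievability

Fix $\epsilon>\epsilon^*$ and a small $\zeta>0$. Let $\epsilon_\zeta$ be the maximum in (4) over the larger set $\{I\le1+\zeta\}$. For small $\zeta$, we have $x-y\ge c_1$ on this set, with $c_1>0$ independent of $\zeta$. By compactness, $\epsilon_\zeta\to\epsilon^*$ as $\zeta\to0$.

Call a hyperedge *irregular* if it shares at least two nodes with another hyperedge. For a small constant $\eta=\eta(\zeta)>0$ and a large constant $C$, let $T_\sigma$ consist of the hypergraphs with the following properties.

- **(T1)** Every node has $I(\mathbf x_v)\le1+\zeta$, and $\sum_vn^{I(\mathbf x_v)-1}\le n^\zeta$.
- **(T2)** Every node lies in at most two irregular hyperedges.
- **(T3)** If $|S|\le\eta n$, at most $\zeta|S|\log n$ hyperedges have two or more nodes in $S$.
- **(T4)** For every bisection, the number of monochromatic hyperedges is within $Cn\sqrt{\log n}$ of its mean under $\Pr_\sigma$.

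Lemma 2 shows that $\Pr_\sigma(T_\sigma)\to1$. By (T2), each $k$-set lies in at most two hyperedges. It lies in at most one regular hyperedge.

We now bound (3). Fix any $H$. Choose $H_0\in T_{\sigma_0}$ nearest to $H$, and a minimum cover $F_0$ of $H\triangle H_0$. For each $\sigma\ne\sigma_0$, choose $H_1\in T_\sigma$ and a cover $F$ of $H\triangle H_1$ of size $\Delta=\Delta_\sigma(H)$. Then $|F_0|\le\Delta$, and $F_0\cup F$ covers $H_0\triangle H_1$. Let $S$ be the set where $\sigma$ and $\sigma_0$ differ.

**Step 1: distant bisections.** Suppose $s>\eta n$. Then $\Omega(n^h)$ of the $h$-sets are monochromatic under $\sigma_0$ but not under $\sigma$. Consider the number of $\sigma_0$-monochromatic hyperedges minus the number of $\sigma$-monochromatic ones. By (T4), it is $\Omega(n\log n)$ in $H_0$ and negative in $H_1$.

By (T2), $|H_0\triangle H_1|\le8\Delta$, so $\Delta=\Omega(n\log n)$. These at most $2^n$ bisections contribute $o(1)$ to (3). From now on $s\le\eta n$.

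**Step 2: the cost of changing labels.** Write $\mathbf x_v$ for profiles in $(H_0,\sigma_0)$, and use primes for $(H_1,\sigma)$. Call $v\in S$ *assisted* if it lies in a hyperedge of $H_0\triangle H_1$ that $F$ does not cover. Let $S_1$ be the set of assisted nodes and $S_2=S\setminus S_1$.

Consider the hyperedges of $H_0$ counted by $\sum_{v\in S_2}X_v$. Discard those that are irregular or have another node in $S$. By (T2) and (T3), this lowers the sum by at most $2h\zeta s\log n$.

At most $\sum_{v\in S_2}Y'_v$ of the remaining hyperedges belong to $H_1$. The others are covered by $F$, and each needs a different member of $F$. The same argument applies with $H_0$ and $H_1$ interchanged. Hence
$$\Delta\ge\max\Big\{\sum_{v\in S_2}(X_v-Y'_v),\ \sum_{v\in S_2}(X'_v-Y_v)\Big\}-2h\zeta s\log n.\tag{10}$$

Repeating the argument with $S$ and $F_0\cup F$ in place of $S_2$ and $F$ gives $2\Delta\ge(c_1-2h\zeta)s\log n$. So, for small $\zeta$,
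$$s\log n\le C_1\Delta,\qquad C_1=4/c_1.\tag{11}$$

Apply the definition of $\epsilon_\zeta$ to the averages of $\mathbf x_v$ and $\mathbf x'_v$ over $S_2$, and use the convexity of $I$. With $\epsilon'=(1+2hC_1\zeta)\epsilon_\zeta$, inequalities (10) and (11) yield
$$e^{-\epsilon'\Delta}\le\prod_{v\in S_2}n^{I(\mathbf x_v)-1}.\tag{12}$$

**Step 3: there are few assisted sets.** Fix $\Delta\ge\log n/C_1$ and put $m=\lfloor C_1\Delta/\log n\rfloor$, so that $s\le m$. We show that $S_1$ takes $e^{o(\Delta)}$ values among the bisections with this value of $\Delta$.

For each assisted node, choose a hyperedge witnessing this. It contains a member of $F_0$. Choose one such member for each node, and let $G\subseteq F_0$ be the resulting family. There are at most $\sum_{i\le m}\binom\Delta i$ choices of $G$.

Let $R$ be the set of hyperedges of $H$ covered by $G$ but not by $F$. Then $R\subseteq H_1$, so $|R|\le2m$. Each witness is either in $R$ or among the at most $2m$ hyperedges of $H_0$ covered by $G$. Given $G$ and $R$, there are therefore at most $2^{4hm}$ choices of $S_1$.

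Fix $G$. Let $R_1,R_2,\dots$ be the distinct values of $R$ of one given size, arising from covers $F_1,F_2,\dots$. Let $E_i$ be the family of all $k$-subsets of hyperedges in $R_i$. Then $E_i\cap F_i=\emptyset$. For $i\ne j$, a hyperedge of $R_i\setminus R_j$ must be covered by $F_j$, so $E_i\cap F_j\ne\emptyset$. By Bollobás's theorem (Fact 1), there are at most
$$(2m+1)\binom{\Delta+2^{h+1}m}{2^{h+1}m}$$
choices of $R$. Since $m/\Delta\le C_1/\log n$, all three counts are $e^{o(\Delta)}$, uniformly in $H$ and $\Delta$.

**Step 4: summation.** By (T1), the right side of (12), summed over all sets $S_2$ of size at most $m$, is at most $(m+1)n^{\zeta m}\le e^{(C_1\zeta+o(1))\Delta}$. The pair $(S_1,S_2)$ determines $\sigma$. Thus
$$\alpha\le o(1)+\sum_{\Delta\ge\log n/C_1}e^{-(\epsilon-\epsilon'-C_1\zeta-o(1))\Delta}.$$
This tends to zero if $\zeta$ is small enough. Lemma 1 completes the proof. ∎

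## Appendix B: Proof of Theorem 2

### B.1 Converse

Consider a swap of $v$ and $v'$. In each of $U_+$ and $U_-$, take a smallest family of $(k-1)$-sets such that every $r$-set contains a member. Adjoining $v$ or $v'$ to each member gives
$$D=4\,T(n/2-1,r,k-1)=(2+o(1))L$$
sets of size $k$ that cover all four blocks. So $\Pr_\sigma$ and $\Pr_{\sigma'}$ can be coupled within distance $D$. By (1), exact recovery implies
$$\Pr_\sigma(\mathcal M(H)=\sigma')\ge n^{-2(1-\kappa)-o(1)}-O(n^{-2}).$$
This contradicts (2). ∎

### B.2 Achievability

We may take $\epsilon=(1+\kappa)\log n/L$. Define $\omega\to\infty$ by $\omega^4=\gamma^2d/(n^{k-1}\log n)$.

**Typical sets.** For two bisections $\sigma,\sigma'$ and a family $G$ of $k$-sets, let $\mathcal U(\sigma,\sigma',G)$ consist of the $h$-sets that are monochromatic under $\sigma$, are not monochromatic under $\sigma'$, and are not covered by $G$.

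Let $T_\sigma$ be defined by the following condition. For every $\sigma'$ at distance $s\ge1$ from $\sigma$, and every $G$ with $|G|\le\omega sn^{k-1}$, the numbers of hyperedges in $\mathcal U(\sigma,\sigma',G)$ and in $\mathcal U(\sigma',\sigma,G)$ are within $\gamma sd/\omega$ of their means under $\Pr_\sigma$.

Each count has variance at most $sd$. By Bernstein's inequality, it violates the condition with probability at most $2\exp(-\omega^2sn^{k-1}\log n/3)$. There are $\exp(O(\omega sn^{k-1}\log n))$ choices of $(\sigma',G)$. Hence $\Pr_\sigma(T_\sigma)\to1$.

**Consequences for covers.** Fix any $H$, and define $H_0,F_0,H_1,F,S$ as in Appendix A.2. Put $G=F_0\cup F$. Call an $h$-set *changed* if it is monochromatic under exactly one of $\sigma_0$ and $\sigma$.

The hypergraphs $H_0$ and $H_1$ agree on every uncovered $h$-set. On each of the two sets $\mathcal U$, the means under $\Pr_{\sigma_0}$ and $\Pr_\sigma$ differ by $\gamma p|\mathcal U|$. Therefore:
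$$\text{if }|G|\le\omega sn^{k-1},\text{ then at most }4sn^{h-1}/\omega\text{ changed sets are uncovered.}\tag{13}$$

There are $\Omega(sn^{h-1})$ changed sets, because each community has at least $n/4$ nodes outside $S$. A $k$-set covers at most $n^{h-k}$ of them. Whether or not the hypothesis of (13) holds, it follows that
$$2\Delta_\sigma\ge|G|=\Omega(sn^{k-1}).\tag{14}$$
In particular $\epsilon\Delta_\sigma=\Omega(\log n)$ for every $\sigma\ne\sigma_0$.

**Counting bisections.** We claim that, for large $n$ and all $H$ and $\Delta$,
$$\#\{\sigma\ne\sigma_0:\ \Delta_\sigma\le\Delta\}\le n^{(1+\kappa/2)\Delta/L}.\tag{15}$$
We may assume $\Delta\ge|F_0|$. If $\Delta\ge n^k/\sqrt{\log n}$, the bound $2^n$ suffices. Otherwise $|G|=o(n^k)$, and (14) gives $s=O(\Delta/L)=o(n)$.

At most $(n+1)^{\Delta/L}$ bisections have $s\le\Delta/L$. For the others, $|G|\le2sL$, so (13) applies. Consider the changed sets $\{v\}\cup Q$, where $v\in S$ and $Q$ is monochromatic and disjoint from $S$.

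- By (13), $o(sn^r)$ of them are uncovered.
- At most $|G|\,s\,n^{r-k}=o(sn^r)$ are covered by a member of $G$ disjoint from $S$.

So, for all but $o(s)$ nodes $v\in S$, all but $o(n^r)$ of these sets $Q$ contain a $(k-1)$-set $P$ with $\{v\}\cup P\in G$. Apply supersaturation (Fact 2) to each community with $S$ removed. Each such $v$ then lies in at least $(1-o(1))L$ members of $G$ that meet $S$ only in $v$.

Let $\zeta=\kappa/10$, and call a node *heavy* if it lies in at least $\zeta L$ members of $F_0$. The heavy nodes do not depend on $\sigma$, and there are at most $k\Delta/(\zeta L)$ of them. Apart from $o(s)$ exceptions, each other node of $S$ uses $(1-\zeta-o(1))L$ members of $F$ of its own. Thus $S$ has at most $(1+2\zeta)\Delta/L$ nodes that are not heavy. The number of possible sets $S$ is at most
$$2^{k\Delta/(\zeta L)}(n+1)^{(1+2\zeta)\Delta/L}.$$
By (14), $\Delta/L$ is bounded away from zero whenever the count in (15) is nonzero. This proves (15).

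**Summation.** Group the bisections by $i=\lceil\epsilon\Delta_\sigma\rceil$. By (15), group $i$ contributes at most $\exp\big(1-\frac{\kappa i}{2+2\kappa}\big)$ to (3). Only groups with $i=\Omega(\log n)$ are nonempty. Hence $\alpha\to0$, and Lemma 1 applies. ∎

## Appendix C: Proof of Theorem 3

**Sensitivity of $\Phi_v$.** Suppose that two arrays $\mathsf a,\mathsf a'$ differ only on sets containing a node $u$. Let $\tilde{\mathbb E}^u$ be $\tilde{\mathbb E}$ applied after substituting $z_u=1$. If $\tilde{\mathbb E}\in\mathcal P_s$, then
$$\tilde{\mathbb E}^u|z|^i\le\tilde{\mathbb E}(|z|+1)^i\le(s+1)^i,$$
so $\tilde{\mathbb E}^u\in\mathcal P_{s+1}$.

The payoff of $(\tilde{\mathbb E}^u,\tilde{\mathbb E}')$ for $\mathsf a'$ equals that of $(\tilde{\mathbb E},\tilde{\mathbb E}'^u)$ for $\mathsf a$, since both are the same sum over $Q\not\ni u$. Taking $\tilde{\mathbb E}$ optimal for $g_s(\mathsf a)$ gives $g_{s+1}(\mathsf a')\le g_s(\mathsf a)$ for $s<K$. Summing the clipped values, and using symmetry, shows that $\Phi_v$ changes by at most $2$.

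This applies when one label of $\chi$ changes. It also applies when the hyperedges through one pair change, since the pair contains a node $u\ne v$. By the minimax theorem, $g_s(-\mathsf a)=-g_{K-s}(\mathsf a)$, so $\Phi_v(H,-\chi)=-\Phi_v(H,\chi)$.

**Sensitivity of $\Gamma$.** If the hyperedges through $P$ change, add $1$ to $f_P$ and set $w_e=0$ for all $e\supset P$. The result is feasible, and the pair counts change by at most $2m\binom h2\le h^2m$ in total. So $\Gamma(\cdot,\sigma)$ has sensitivity at most $2$, and so does $\mu(\cdot,\sigma)$.

**A positive certificate forces $\hat\sigma=\sigma$.** Let $H$ be any hypergraph with $\mu(H,\sigma)>0$, and let $(f,w)$ attain $\Gamma(H,\sigma)$. Then $\sum f'_P\le\sum f_P\le K$. We have
$$\sum_e(w_e-w'_e)_+\le\sum_ew_e(1-w'_e)\le\sum_Pf'_P\,c_w(P)\le2mK,$$
and the same bound holds with $w$ and $w'$ interchanged. Consequently,
$$\sum_P\big(g-\sigma_P(c_{w'}(P)-\bar c)\big)_+\le3h^2mK.$$
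So Step 2 of the mechanism gives the wrong sign to $O(mK/g)=O(K/\gamma)$ pairs.

For at least two thirds of the nodes $o$, the labeling $\chi^o$ therefore differs from $\sigma_o\sigma$ in $O(K/(\gamma n))\le K/8$ places. For these $o$ and every $v$, the sensitivity bound gives $\sigma_o\sigma_v\Phi_v(H,\chi^o)\ge K/4$. Since $K\to\infty$, the computed signs are correct, and $\hat\sigma=\sigma$.

**Privacy.** It follows that $\mu(H,\hat\sigma)=\max_\sigma\mu(H,\sigma)$. This has sensitivity at most $2$, and its computed value has sensitivity at most $3$.

If two neighbors have the same $\hat\sigma$, privacy follows from the Laplace mechanism. Otherwise both true values are at most $2$, since a larger value would force the same estimate on the neighbor. Each input then leads to $\perp$ with probability at least $1-\delta/2$. In both cases Definition 2 holds.

**Running time.** The set $\mathcal P_0$ is a single point. For $s\ge1$, $\mathcal P_s$ is bounded and has a semidefinite description of polynomial size. It contains a ball of inverse-polynomial radius around the product distribution with $\Pr(z_u=1)=n^{-2}$. Each $g_s$ is a convex minimization whose objective is the value of a semidefinite program. It can be computed to inverse-polynomial accuracy by the ellipsoid method [24]. The remaining optimization problems are linear programs.

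**Exact recovery.** Let $H\sim\Pr_\sigma$. By (5), $\gamma^2m=\Omega(\log^4n)$. By Bernstein's inequality, with high probability every pair count is within $g$ of its mean. Taking $f=0$ and $w=1$ then gives $\Gamma(H,\sigma)=0$.

We next show that, with high probability and with $\chi=\sigma$,
$$\sigma_v\sum_Q\mathsf a_Q\tilde{\mathbb E}\bar z_Q\ge1\qquad\text{for all }v\text{ and all }\tilde{\mathbb E}\in\mathcal P_K.\tag{16}$$
For each monochromatic $Q$, the mean of $\sigma_v\mathsf a_Q$ is $\gamma p/2$. Since $\bar z_Q\ge1-\sum_{u\in Q}z_u$, the means contribute at least
$$\frac{\gamma p}2\left(2\binom{n/2-1}r-Kn^{r-1}\right)\ge c_2\gamma d.$$
Here $c_2>0$ depends only on $h$, provided $c$ is small.

Now fix one community, and let $\xi_Q$ be the centered indicator of $\{v\}\cup Q\in H$ for $Q$ inside it. Write $z_J=\prod_{u\in J}z_u$ and $e_j(Q)=\sum_{J\subseteq Q,\,|J|=j}z_J$. Define
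$$Z_j=\sup_{\tilde{\mathbb E}\in\mathcal P_K}\Big|\sum_Q\xi_Q\tilde{\mathbb E}e_j(Q)\Big|.$$
By Lemma 3 and a union bound, with high probability $Z_j=o(\gamma d)$ for all $j\le t$, all $v$ and both communities.

If $t=r$, the identity $\bar z_Q=\sum_{j\le r}(-1)^je_j(Q)$ now gives (16). If $t<r$, use the Bonferroni inequality
$$\Big|\bar z_Q-\sum_{j<t}(-1)^je_j(Q)\Big|\le e_t(Q)$$
together with $|\xi_Q|\le\xi_Q+2p$. We obtain
$$\Big|\sum_Q\xi_Q\tilde{\mathbb E}\bar z_Q\Big|\le\sum_{j\le t}Z_j+2pn^{r-t}K^t\le\big(o(1)+O(c^t)\big)\gamma d.$$
For small $c$, (16) follows again.

Given (16), the player favored by $\sigma_v$ can choose the point mass at $z=0$. This ensures $\sigma_vg_s\ge1$ for every $s$. Thus $\sigma_v\Phi_v(H,\sigma)=K+1$ and $\mu(H,\sigma)=K/2$. For large $C$, Step 4 releases $\sigma$ with probability at least $1-\delta$. ∎

## Appendix D: Proof of Theorem 4

Put $N=n/2-1$ and $j=t+1$, so that $3\le j\le r$. Choose a prime $\ell$ between $\frac12(8\gamma)^{-1/t}$ and $(8\gamma)^{-1/t}$. Then $\ell\le\sqrt n$. Let $\lambda_p=-\log(1-p)$ and $\lambda_q=-\log(1-q)$. By (6), $p\to0$, so for large $n$,
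$$\lambda_p/\lambda_q-1\le4\gamma\le\tfrac12(\ell-1)^{-t}.\tag{17}$$

**Building a block from samples.** Set $\lambda=\lambda_p$ if $j$ is odd, and $\lambda=\lambda_q$ if $j$ is even.

1. Take a Poisson number of samples with mean $\ell\lambda\binom Nr=O(d\gamma^{-1/t})$.
2. Add noise so that an LPN sample remains intact with probability $\vartheta\in[0,1/2]$, chosen below.
3. Keep the samples whose second entry is zero.
4. Extend the support of each kept sample uniformly to an $r$-set, and make that set a tail.

By (6), at most $N^{j/2-\zeta/2}$ samples are needed, except with probability $n^{-\omega(1)}$.

With null samples, the tails appear independently with probability $1-e^{-\lambda}$. This is exactly a block with probability $p$ if $j$ is odd, and $q$ if $j$ is even.

With LPN samples, condition on the secret and let $W=\{u:\mathbf s_u=0\}$. The tails are again independent. Summing over additive characters shows that $j$ independent uniform nonzero field elements add to zero with probability
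$$\frac1\ell\big(1+(-1)^j(\ell-1)^{-t}\big).$$
So every $r$-set disjoint from $W$ is generated at Poisson rate $\lambda\big(1+(-1)^j\vartheta(\ell-1)^{-t}\big)$. By (17), we can choose $\vartheta$ so that this rate is the other of $\lambda_p$ and $\lambda_q$.

Resampling the tails that meet $W$ then yields exactly a block with the other probability. If the block belongs to node $v$, all resampled hyperedges are covered by the pairs $\{v,u\}$ with $u\in W$. Finally, $|W|\le D:=n/\ell$ except with probability $e^{-\Omega(\sqrt n)}$.

**Hybrids.** Let $\sigma'$ be a swap of $\sigma$. Pass from $\Pr_{\sigma'}$ to $\Pr_\sigma$ by changing the probability of one block at a time. Let $\pi_0,\dots,\pi_4$ be the probabilities that $\mathcal M$ outputs $\sigma'$ under the five resulting laws. Exact recovery gives $\pi_0\ge1/2$, and (2) gives $\pi_4\le4/n^2$.

For two consecutive laws, build the block on which they differ as above, and generate the other hyperedges directly. Null samples give one of the two laws. LPN samples give a law that can be coupled with the other within distance $D$, outside the exceptional events above.

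Running $\mathcal M$ and testing whether it outputs $\sigma'$ is a polynomial-size distinguisher. Assumption 1 and (1), with $\delta=n^{-2}$, therefore give
$$\pi_i\le e^{\epsilon D}(\pi_{i+1}+\eta),\qquad\eta=O\big(n^{-c_0}+n^{-1}\big).$$
Hence $1/2\le e^{4\epsilon D}(4/n^2+4\eta)$, and so $\epsilon D=\Omega(\log n)$. Since $D=\Theta(\gamma^{1/t}n)$, this is the claimed bound. If the advantage is only $o(1)$, then $\eta=o(1)$, and the same inequality gives $\epsilon D\to\infty$. ∎

## Appendix E: Auxiliary Lemmas

We use the following published results, in which $C$ is an absolute constant.

**Fact 1 (Bollobás [25]).** Suppose $|E_i|\le u$ and $|F_i|\le w$, and $E_i\cap F_j=\emptyset$ exactly when $i=j$. Then there are at most $\binom{u+w}u$ pairs $(E_i,F_i)$.

**Fact 2 (supersaturation [26]).** Fix $1\le j<r$. If all but $o(N^r)$ of the $r$-subsets of $[N]$ contain a member of a family of $j$-sets, the family has at least $(\tau(r,j)-o(1))\binom Nj$ members.

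**Fact 3 (matrix concentration [27], [28]).** Let $S_i$ be independent centered $N\times N$ matrices. Let $V$ be the larger of the norms of $\sum\mathbb ES_iS_i^\top$ and $\sum\mathbb ES_i^\top S_i$. Then
$$\mathbb E\Big\|\sum S_i\Big\|\le C\sqrt{V\log2N}+C\big(\mathbb E\max_i\|S_i\|^2\big)^{1/2}\log2N.$$
If all $\|S_i\|\le1$, then $\|\sum S_i\|\le C(\sqrt{Vx}+x)$ with probability at least $1-2Ne^{-x}$.

**Fact 4 (decoupling [29]).** Let $\xi_i$ be independent centered variables, $\xi'$ an independent copy, and $M_{ij}$ fixed matrices. Then
$$\mathbb E\Big\|\sum_{i\ne j}\xi_i\xi_jM_{ij}\Big\|\le C\,\mathbb E\Big\|\sum_{i,j}\xi_i\xi'_jM_{ij}\Big\|.$$

**Fact 5 (Talagrand's inequality, in the form of [30]).** Let $\xi_i$ be independent and centered, with $|\xi_i|\le1$ and total variance at most $V$. Let $Z=\sup|\sum c_i\xi_i|$, over a fixed family of vectors with entries in $[-1,1]$. Then $Z\le2\mathbb EZ+C(\sqrt{Vx}+x)$ with probability at least $1-e^{-x}$.

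**Lemma 2.** *In the setting of Theorem 1, (T1)–(T4) hold with high probability.*

*Proof.* (T1) With high probability, all profiles lie in a bounded set, which has $O(\log^2n)$ attainable points. The first claim follows from (8) and a union bound. Also by (8), the expectation of $n^{I(\mathbf x_v)}$ on this set is $n^{o(1)}$. Markov's inequality gives the second claim.

(T2) Suppose $v$ lies in three irregular hyperedges. Take one of them, and a partner sharing two nodes with it. Together they span at most $2r$ nodes. Take an irregular hyperedge through $v$ different from both, and a partner of it. We get $i\in\{3,4\}$ distinct hyperedges spanning at most $ir-1$ nodes. The expected number of such configurations is $O(n^{ir-1}p^i)=o(1)$.

(T3) For $|S|=s$, the count is a sum of independent indicators with mean at most $C's^2\log n/n$, for a constant $C'$. A Chernoff bound and a union bound give failure probability at most
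$$\sum_{1\le s\le\eta n}\Big(\frac{en}s\Big)^s\Big(\frac{eC's}{\zeta n}\Big)^{\zeta s\log n}.$$
This is $o(1)$ if $\eta$ is small.

(T4) Each count has variance $O(n\log n)$. Apply Bernstein's inequality and a union bound over at most $2^n$ bisections. ∎

**Lemma 3.** *In the setting of Appendix C, for each $0\le j\le t$, we have $Z_j=O(\gamma d/\log n)$ with probability $1-O(n^{-2})$.*

*Proof.* We follow the refutation method of [18], keeping track of $K$. Condition (5) implies $d\ge n^{t/2}\log^4n$. By sorting each $Q$ and fixing $j$ positions, it suffices to bound
$$Z=\sup_{\tilde{\mathbb E}\in\mathcal P_K}\Big|\tilde{\mathbb E}\sum_Q\xi_Qz_{J(Q)}\Big|,$$
where $J(Q)$ is a fixed $j$-subset of $Q$. Let $s=\lfloor j/2\rfloor$ and $\mathbf z=(z_J)_{|J|=s}$.

*Even $j$.* Split $J(Q)$ into two $s$-sets, and let $E_Q$ be the matrix unit that they index. Put $T=\sum_Q\xi_QE_Q$. Its variance parameter is at most $pn^{r-s}=O(d/n^s)$. Positivity of $\tilde{\mathbb E}$ gives
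$$|\tilde{\mathbb E}\,\mathbf z^\top T\mathbf z|\le\|T\|\,\tilde{\mathbb E}\|\mathbf z\|^2\le\|T\|K^s.$$
By Fact 3, $(\mathbb EZ)^2=O(K^jn^{-j/2}d\log n)$.

*Odd $j$.* Split $J(Q)$ into a node $u(Q)$ and two $s$-sets, and define $E_Q$ from the latter. Put $T_u=\sum_{u(Q)=u}\xi_QE_Q$. Apply the Cauchy–Schwarz inequality for $\tilde{\mathbb E}$ to $\sum_uz_u\,\mathbf z^\top T_u\mathbf z$, and separate the diagonal terms. This gives
$$Z^2\le K\Big(\sum_Q\xi_Q^2+K^{2s}\|M\|\Big),\qquad M=\sum_{\substack{Q\ne Q'\\u(Q)=u(Q')}}\xi_Q\xi_{Q'}\,E_Q\otimes E_{Q'}.$$

By Fact 4, $\mathbb E\|M\|\le C\,\mathbb E\|\sum_uT_u\otimes T'_u\|$, where $T'_u$ are independent copies. Each $T_u$ has variance parameter at most $\lambda=O(d/n^{s+1})$. The tail bound in Fact 3 gives $\mathbb E\max_u\|T_u\|^2=O(\lambda\log n+\log^2n)$.

The matrices $T_u\otimes T'_u$ are independent and centered, with total variance parameter at most $n\lambda^2$. Hence, by Fact 3,
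$$\mathbb E\|M\|=O\big(\lambda\sqrt{n\log n}+\lambda\log^2n+\log^3n\big)=O\big(dn^{-j/2}\log n\big).$$

*Both cases.* Since $K\le n$ and $K^jn^{-j/2}\le1+\rho^tn^{t/2}$, condition (5) yields
$$(\mathbb EZ)^2=O\big((n+\rho^tn^{t/2})\,d\log n\big)=O\big(\gamma^2d^2/\log^3n\big).$$
The coefficients $\tilde{\mathbb E}z_{J(Q)}$ lie in $[0,1]$, and the total variance is at most $d$. Fact 5 with $x=2\log n$ completes the proof. ∎
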